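\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vg}{\mathbf{g}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\BK}{\mathsf{K}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}

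\title{Counting Reasoning Shortcuts Head by Head:\\ A General Formula and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neuro-Symbolic (NeSy) predictor can fit its labels perfectly while giving the wrong meaning to its concepts.
Marconato et al.\ count the deterministic optima behind these \textit{reasoning shortcuts} by a sum with one term per candidate concept map, assuming that inputs determine concepts and that concepts determine labels.
We remove both assumptions and replace the sum by a product--sum formula, valid when each concept is predicted from an arbitrary part of the input.
For architectures specified by receptive fields, over concepts with at most $m$ values, the formula gives the count in time $m^{O(m^\kappa)}$, where $\kappa$ is an explicit \textit{width}.
This is polynomial when the fields are nested.
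For every other choice of fields, it is optimal under the Exponential Time Hypothesis, and the count is \#P-complete and NP-hard to approximate even with exhaustive data.
We also classify the problem of detecting a shortcut with exhaustive data: depending on the fields, it is polynomial, equivalent to graph automorphism, or NP-complete.
\end{abstract}

\section{Introduction}

NeSy predictors extract discrete \textit{concepts} from an input and use prior knowledge to infer a label from them \cite{manhaeve}.
Their explanations, and their behavior on new tasks, can be trusted only if the concepts mean what they are supposed to mean.
Training on labels does not ensure this, because the likelihood may have unintended optima, called \textit{reasoning shortcuts} (RSs) \cite{marconato,survey}.

The basic quantitative result on RSs is Theorem~2 of Marconato, Teso, Vergari and Passerini \cite{marconato}, which counts the deterministic optima.
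It requires unambiguous inputs and deterministic knowledge, and it expresses the count as a sum over all candidate concept maps.
Its authors evaluate the sum for unrestricted extractors with exhaustive data, and leave the disentangled case to future work.
The count has since been computed with model counters \cite{rsbench,jrs}, and a constraint-based version of it has been proved \#P-complete \cite{takemura}.
These results do not say which architectures admit a better formula, or how good that formula can be.

We answer both questions for architectures that are specified by what each concept is allowed to see.
These include unrestricted, causal, object-wise, sliding-window and disentangled extractors.

\textbf{Contributions.}
(\textit{i}) We count deterministic optima without either assumption of \cite{marconato}, by a formula that exploits the architecture (Theorem~\ref{thm:formula}).
(\textit{ii}) We bound the cost of this formula for each choice of receptive fields and prove a matching conditional lower bound (Theorem~\ref{thm:width}).
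(\textit{iii}) We show that, unless the fields are nested, exact and approximate counting stay hard with exhaustive data (Theorem~\ref{thm:hard}).
(\textit{iv}) We determine, for each choice of fields, the complexity of deciding whether exhaustive data leave any RS (Theorem~\ref{thm:tri}).

\section{Neuro-Symbolic Predictors with Partial Views}
\label{sec:predictors}

\textbf{Notation.}
Let $[k]=\{1,\dots,k\}$.
Concept vectors lie in $\calG=[m_1]\times\dots\times[m_k]$, and we put $m=\max_j m_j$ and $n=|\calG|$.
For $N\subseteq[k]$, the restriction of $\vg$ to $N$ is $\vg_N$.
The members of a partition are its \textit{cells}.

\textbf{Data.}
The ground-truth concepts $\vG$ have a distribution $p^*(\vG)$ with support $\calS\subseteq\calG$.
The data are \textit{exhaustive} if $\calS=\calG$.
Given $\vG=\vg$, an input $\vX$ and a label $\vY$ are drawn independently from $p^*(\vX\mid\vg)$ and $p^*(\vY\mid\vg)$.
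These distributions are defined for all $\vg\in\calG$, and the set of labels is finite.

\textbf{Predictors.}
Concept $j$ is predicted by a \textit{head} that receives a fixed measurable \textit{view} $\nu_j(\vx)$ of the input.
The knowledge $\BK$ supplies a conditional distribution $u_\BK(\vy\mid\vc)$.
As in DeepProbLog \cite{manhaeve},
\[
p_\theta(\vy\mid\vx)=\sum_{\vc\in\calG}u_\BK(\vy\mid\vc)\,p_\theta(\vc\mid\vx),
\qquad
p_\theta(\vc\mid\vx)=\prod_{j=1}^k p_\theta\big(c_j\mid\nu_j(\vx)\big).
\]
Each head may be any measurable conditional distribution, and the heads are chosen separately.
Together they form the \textit{extractor}.
Let $\calL^*$ be the supremum of the log-likelihood $\bbE[\log p_\theta(\vY\mid\vX)]$ over all extractors with the given views.
We assume $\calL^*>-\infty$, which says only that the knowledge can produce every label that occurs.

\begin{example}
Let the input be $k$ images of digits, labeled by their sum.
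Head $j$ sees all images in an \emph{unrestricted} extractor, the first $j$ images in a \emph{causal} one, and only the $j$-th image in a \emph{disentangled} one.
\end{example}

\section{Deterministic Optima as Admissible Maps}
\label{sec:optima}

Following \cite{marconato}, we summarize an extractor by $p_\theta(\vC\mid\vg)=\bbE_{\vx\sim p^*(\vX\mid\vg)}[p_\theta(\vC\mid\vx)]$.

\begin{definition}
An extractor \emph{induces} $\alpha:\calG\to\calG$ if $p_\theta(\vC\mid\vg)$ is the point mass at $\alpha(\vg)$ for every $\vg\in\calG$.
The maps induced by extractors are \emph{admissible} and form the set $\calA$.
A \emph{deterministic optimum} is a map induced by an extractor of log-likelihood $\calL^*$.
We write $\opt$ for the number of deterministic optima.
\end{definition}

\textbf{The known count.}
Two assumptions are made in \cite{marconato}:
\begin{itemize}
\item[\textbf{A1}.] The input is an invertible function of $\vG$ and of an independent style variable, smooth in the style.
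\item[\textbf{A2}.] The knowledge determines the label through a map $\beta$, so that $p^*(\vy\mid\vg)=u_\BK(\vy\mid\vg)=\Ind{\vy=\beta(\vg)}$.
\end{itemize}
Under them, with the identity admissible, \cite[Theorem~2]{marconato} gives
\begin{equation}
\label{eq:known}
\opt=\sum_{\alpha\in\calA}\Ind{\beta(\alpha(\vg))=\beta(\vg)\text{ for all }\vg\in\calS}.
\end{equation}
The identity is the intended optimum and the others are RSs.

\textbf{Which maps are admissible?}
Without \textbf{A1}, or with partial views, a head may be unable to tell two concept vectors apart.
Join $\vg$ and $\vg'$ if the laws of $\nu_j(\vX)$ given $\vg$ and given $\vg'$ are not mutually singular.
Let $\Pi_j$ be the partition of $\calG$ into the connected components of this graph.
With $0\log0=0$, put
\[
\ell(\vg,\vc)=\sum_{\vy}p^*(\vg)\,p^*(\vy\mid\vg)\log u_\BK(\vy\mid\vc)\in[-\infty,0].
\]

\begin{lemma}
\label{lem:admissible}
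A map $\alpha$ is admissible if and only if each $\alpha_j$ is constant on the cells of $\Pi_j$.
Every extractor inducing $\alpha$ has log-likelihood $\calL(\alpha)=\sum_{\vg}\ell(\vg,\alpha(\vg))$.
\end{lemma}

Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Properties of the Count}
\label{sec:count}

\textbf{Counting without A1 and A2.}
Number the heads in any order.
Let $\Lambda_j$ be the finest partition of $\calG$ that is refined by each of $\Pi_j,\dots,\Pi_k$.
It describes the information common to head $j$ and all later heads.
Note that $\Lambda_{j+1}$ refines $\Lambda_j$.
For $B\in\Lambda_j$, let $F_j(B)$ be the set of functions $B\to[m_j]$ that are constant on cells of $\Pi_j$.
Let $d_j$ be the largest number of cells of $\Pi_j$ inside one cell of $\Lambda_j$.
For weights $w(\vg,\vc)$ in a commutative semiring, define
\begin{equation}
\label{eq:formula}
Z[w]=
\prod_{B_1\in\Lambda_1}\ \sum_{f_1\in F_1(B_1)}\
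\cdots
\prod_{\substack{B_k\in\Lambda_k\\ B_k\subseteq B_{k-1}}}\ \sum_{f_k\in F_k(B_k)}\
\prod_{\vg\in B_k}w\big(\vg,(f_1(\vg),\dots,f_k(\vg))\big).
\end{equation}

\begin{theorem}
\label{thm:formula}
The following hold for arbitrary data, knowledge and views.
\begin{itemize}
\item[(i)] Let $w(\vg,\vc)=t^{\ell(\vg,\vc)}$, where $t$ is a formal variable and $t^{-\infty}=0$.
For each real $L$, the coefficient of $t^L$ in $Z[w]$ is the number of admissible maps of log-likelihood $L$.
In particular, $\opt$ is the coefficient of $t^{\calL^*}$.
\item[(ii)] Suppose some extractor has $p_\theta(\vY\mid\vX)=p^*(\vY\mid\vX)$ almost surely.
Let $w(\vg,\vc)=1$ if $\vg\notin\calS$, or if $u_\BK(\vY\mid\vc)=p^*(\vY\mid\vx)$ for $p^*(\vX\mid\vg)$-almost every $\vx$.
Let $w(\vg,\vc)=0$ otherwise.
Then $\opt=Z[w]$.
\item[(iii)] $Z[w]$ can be evaluated with $O(kn\prod_j m_j^{d_j})$ semiring operations.
If each $\nu_j$ is a function of $\nu_{j+1}$, then every $d_j=1$ and $O(kn^2)$ operations suffice.
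\end{itemize}
\end{theorem}

In the setting of \eqref{eq:known}, the weights in (\textit{ii}) are $\Ind{\beta(\vc)=\beta(\vg)}$ for $\vg\in\calS$, and expanding $Z[w]$ gives back \eqref{eq:known}.
For a causal extractor with exhaustive data, the formula becomes
\begin{equation}
\label{eq:causal}
\opt=\prod_{g_1}\sum_{c_1}\prod_{g_2}\sum_{c_2}\cdots\prod_{g_k}\sum_{c_k}\Ind{\beta(\vc)=\beta(\vg)}.
\end{equation}
In (\textit{i}), no exponent exceeds $\calL^*$, so $\opt$ is either the leading coefficient or zero.
All coefficients are nonnegative, so it is enough to keep leading terms during the evaluation.

\textbf{The cost of counting.}
We now show that \eqref{eq:formula} cannot be substantially improved, even in the setting of \eqref{eq:known}.
Let $\vX=(X_1,\dots,X_k)$, where $X_i$ is a function of $G_i$ and of an independent style variable, and $G_i$ can be recovered from $X_i$.

\begin{definition}
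An \emph{architecture} is a list of \emph{receptive fields} $N_1,\dots,N_k\subseteq[k]$ with $j\in N_j$.
Head $j$ has the view $\vx_{N_j}$.
The architecture is \emph{nested} if any two fields are comparable under inclusion.
Its \emph{width} is
\[
\kappa=\max_{\emptyset\ne J\subseteq[k]}\Big(\min_{j\in J}|N_j|-\Big|\bigcap_{j\in J}N_j\Big|\Big).
\]
\end{definition}

Thus $\kappa=0$ exactly when the architecture is nested.
By Lemma~\ref{lem:admissible}, a map is admissible if and only if each $\alpha_j$ depends only on $\vg_{N_j}$.

In Theorems~\ref{thm:width}--\ref{thm:tri}, the architecture is fixed and \textbf{A2} holds, so $\opt$ is the sum \eqref{eq:known}.
An instance consists of the sizes $m_j\ge1$, the support $\calS$, and the full table of $\beta$, with any number of labels.
The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT on $r$ variables cannot be solved in time $O(2^{\varepsilon r})$ \cite{ipz}.

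\begin{theorem}
\label{thm:width}
Fix any architecture and let $\kappa$ be its width.
\begin{itemize}
\item[(i)] With the heads ordered by nondecreasing $|N_j|$, formula \eqref{eq:formula} computes $\opt$ in time $m^{O(m^\kappa)}$.
\item[(ii)] If $\kappa\ge1$ and ETH holds, no algorithm computes $\opt$ in time $m^{o(m^\kappa)}$.
Nor can one decide in that time whether some deterministic optimum differs from the identity on $\calS$.
\end{itemize}
\end{theorem}

For comparison, \eqref{eq:known} has $m^{\sum_j m^{|N_j|}}$ terms when every $m_j=m$.
Enumeration is governed by the size of the largest field, whereas the true cost is governed by the information that the heads fail to share.

\section{Analysis of Architectures with Exhaustive Data}
\label{sec:exhaustive}

The lower bound above uses a carefully chosen support.
With exhaustive data the problem has much more structure, since every vector that a head can output is itself subject to a constraint.
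We now determine when this structure helps.
Table~\ref{tab:summary} applies our results to common architectures.

\begin{table}[t]
\centering
\small
\caption{\textbf{Cost of counting and detecting RSs.}
Counting is for arbitrary supports, with lower bounds under ETH.
Detection is for exhaustive data.
GA denotes equivalence to graph automorphism.}
\label{tab:summary}
\medskip
\begin{tabular}{llcll}
\toprule
\textsc{Architecture}&\textsc{Field} $N_j$&$\kappa$&\textsc{Counting}&\textsc{Detection}\\
\midrule
Unrestricted&$[k]$&0&polynomial&polynomial\\
Causal, look-ahead $r\ge0$&$[\min(j+r,k)]$&0&polynomial&polynomial\\
Disentangled, $k\ge2$&$\{j\}$&1&$m^{\Theta(m)}$&GA\\
Shared context, $k\ge r+2$&$[r]\cup\{j\}$&1&$m^{\Theta(m)}$&GA\\
Several objects, $r$ concepts each&object of $j$&$r$&$m^{\Theta(m^r)}$&GA\\
Sliding window, $k\ge6$&$\{j-1,j,j+1\}\cap[k]$&3&$m^{\Theta(m^3)}$&NP-complete\\
\bottomrule
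\end{tabular}
\end{table}

\subsection{Exact and Approximate Counting}

\begin{theorem}
\label{thm:hard}
Fix any architecture that is not nested.
On instances with exhaustive data, computing $\opt$ is \#P-complete under Turing reductions.
On the same instances, approximating $\opt$ within a factor $2^{n^\gamma}$ is NP-hard for every fixed $\gamma<1/2$.
\end{theorem}

Hence, unless $\mathrm P=\mathrm{NP}$, the nested architectures are exactly those whose count can be computed, or even roughly estimated, in polynomial time.
This gives a precise form and a proof to the remark in \cite[Appendix~C.2]{marconato} that the disentangled count lacks a compact closed form.
The theorem already applies to two disentangled concepts, and it continues to hold if their heads share one network (Remark~\ref{rem:shared}).

\subsection{Detecting Shortcuts}

Often one only wants to know whether $\opt=1$.
With exhaustive data, this also excludes stochastic and style-dependent RSs, by an argument like those in \cite{marconato,jrs}.
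Indeed, take an optimal extractor and a style outside a null set.
For every $j$ and $\vg_{N_j}$, select any value to which head $j$ gives positive probability.
The selection is a deterministic optimum, so if $\opt=1$ the selected value must be $g_j$.

\begin{definition}
Head $j$ is \emph{forked} if $N_j$ contains a field, possibly $N_j$ itself, that is incomparable with some other field.
It is \emph{closed} if $N_l\subseteq N_j$ for every $l\in N_j$.
\end{definition}

Graph automorphism (GA) is the problem of deciding whether a graph has an automorphism other than the identity.

\begin{theorem}
\label{thm:tri}
Fix any architecture.
With exhaustive data, deciding whether $\opt>1$ is:
\begin{itemize}
\item[(i)] polynomial, if no head is forked, that is, if the architecture is nested;
\item[(ii)] polynomial-time Turing equivalent to GA, if there are forked heads and all of them are closed;
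\item[(iii)] NP-complete, if some forked head is not closed.
\end{itemize}
\end{theorem}

GA reduces to graph isomorphism \cite{kst}, which is solvable in quasi-polynomial time \cite{babai}.
In case (\textit{ii}), RSs can therefore be ruled out in quasi-polynomial time, although their number is NP-hard to estimate.
Informally, closed heads allow an optimum that merges concept vectors to be turned into one that permutes them.

\section{Case Studies}
\label{sec:cases}

We work through three small examples by hand, all with exhaustive data.

\textbf{Q1: A causal extractor can be enough to remove all RSs.}
Consider the sum of $k$ digits, and a causal optimum that outputs $c_i=g_i$ for all $i<j$.
The input whose digits after the $j$-th are all $0$ forces $c_j\le g_j$.
The one where they are all $9$ forces $c_j\ge g_j$.
So \eqref{eq:causal} equals $1$, and full disentanglement is unnecessary.
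For the parity of three bits, the last sum in \eqref{eq:causal} always equals $1$, which gives $\opt=(2\cdot2^2)^2=64$.
The unrestricted count is $4^8$ \cite{marconato}.

\textbf{Q2: Ambiguous inputs change the count.}
Take two bits (red light, pedestrian) and an unrestricted extractor.
Both the knowledge and the data prescribe stopping if either bit is set, and give stopping probability $1/2$ otherwise.
Thus \textbf{A2} fails.
With unambiguous inputs, Theorem~\ref{thm:formula}(\textit{ii}) gives $\opt=1\cdot3^3=27$.
If only the inputs of $10$ and $11$ overlap, these vectors share a cell and $\opt=9$.
The identity is not among these nine optima.
If instead only the inputs of $00$ and $01$ overlap, the probability of stopping on the overlap lies strictly between $1/2$ and $1$, and $\opt=0$.

\textbf{Q3: Equal width does not mean equally hard detection.}
The architectures $(\{1\},\{1,2\},\{1,3\})$ and $(\{1,2\},\{1,2,3\},\{2,3\})$ both have width one.
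Formula \eqref{eq:formula} counts their optima in time $m^{O(m)}$, while \eqref{eq:known} has $m^{m+2m^2}$ and $m^{2m^2+m^3}$ terms, respectively.
Detection is equivalent to GA for the first.
It is NP-complete for the second, whose first head is forked and not closed.

\section{Related Work}

\textbf{Counting reasoning shortcuts.}
The count \eqref{eq:known} and its closed form for unrestricted extractors with exhaustive data are from \cite{marconato}.
Bortolotti et al.\ encode it as model counting under \textbf{A1} and \textbf{A2} \cite{rsbench}, and extend it to learned inference layers, using approximate counters on their hardest instances \cite{jrs}.
He and Li \cite{heli} relate learnability to uniqueness in a derived constraint problem.
A survey is given in \cite{survey}.

\textbf{Complexity and symmetry.}
The closest hardness results are those of Takemura, Inoue and Nishino \cite{takemura}.
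For concept mappings specified by a set of constraints, they prove that counting RSs is \#P-complete and that shortcut-freeness is coNP-complete.
Their reduction writes a CNF formula into the constraints.
Theorems~\ref{thm:hard} and~\ref{thm:tri} treat each architecture separately, with no constraints other than those of a fully observed table, and also cover approximation.
Xu \cite{xu} studies value symmetries and the complexity of finding them in rules given by circuits.
Zhapa-Camacho and Hoehndorf \cite{zhapa} describe RSs through a symmetry group found by graph automorphism.
Theorem~\ref{thm:tri} identifies the architectures for which automorphism tests suffice to detect all RSs, including those that are not bijections.

\textbf{Sources of the techniques.}
The partitions $\Pi_j$ follow the common-information construction of G\'acs and K\"orner \cite{gk}, and \eqref{eq:formula} is an application of the generalized distributive law \cite{aji}.
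The contrast between nested and incomparable information is familiar from team decisions \cite{pt} and Henkin quantifiers \cite{bg}; see \cite{fung} for counting with such quantifiers.
Packing logarithmically many colors into one value is an idea of Cygan et al.\ \cite{cygan}.
For two disentangled concepts, Theorem~\ref{thm:width}(\textit{ii}) is close to their bound for graph homomorphism.
Our addition is the routing argument that attains the exponent $\kappa$ for every architecture.
We also use the parity gadget of Cai, F\"urer and Immerman \cite{cfi}, and the standard reduction from maximum cut to Ising partition functions \cite{js}.
The groups in the proof of Theorem~\ref{thm:tri}(\textit{ii}) are generalized wreath products \cite{bailey}.

\section{Conclusion}

We have extended the count of deterministic optima to ambiguous inputs and non-deterministic knowledge, and determined its cost under ETH for every choice of receptive fields.
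Nested fields make the count easy, and closed fields make detection no harder than graph automorphism.

The results have some limits.
Running times are measured against the table of the knowledge, which is exponential in $k$.
The lower bounds let the numbers of concept values and labels grow.
Formula \eqref{eq:formula} does not model shared weights, and it does not compute $\calL^*$ for a misspecified predictor.

\textbf{Broader impact.}
This is theoretical work.
It may help designers choose extractors that can be checked for RSs before deployment.

\appendix

\section{Proofs}
\label{sec:proofs}

Below, ``optimum'' means deterministic optimum.
Auxiliary symbols are local to each construction, and any finite set may serve as the domain of a concept.

\subsection{Proof of Lemma~\ref{lem:admissible}: Admissible Maps}

Suppose an extractor induces $\alpha$.
Given $\vg$, the view $\nu_j(\vX)$ lies almost surely in the set of views on which head $j$ gives probability one to $\alpha_j(\vg)$.
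These sets are disjoint for different outputs.
Hence $\alpha_j(\vg)\ne\alpha_j(\vg')$ implies that the two laws of $\nu_j(\vX)$ are mutually singular.
So $\alpha_j$ is constant on the cells of $\Pi_j$.
Moreover, given $\vg$ we have $p_\theta(\vy\mid\vX)=u_\BK(\vy\mid\alpha(\vg))$ almost surely, which gives the stated log-likelihood.

Conversely, suppose each $\alpha_j$ is constant on the cells of $\Pi_j$.
For $B\in\Pi_j$, add up the laws of $\nu_j(\vX)$ over $\vg\in B$.
The resulting measures are pairwise singular and finite in number, so they are carried by disjoint measurable sets.
On the set belonging to $B$, let head $j$ output the value of $\alpha_j$ on $B$.
Elsewhere let it output $1$.
This extractor induces $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:formula}: The Product--Sum Formula}

We first establish
\begin{equation}
\label{eq:expand}
Z[w]=\sum_{\alpha\in\calA}\prod_{\vg\in\calG}w(\vg,\alpha(\vg)).
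\end{equation}
Fix $B\in\Lambda_j$ and functions $f_1,\dots,f_{j-1}$ defined on $B$.
Let $Z_j(B;f_1,\dots,f_{j-1})$ be the sum of $\prod_{\vg\in B}w(\vg,(f_1(\vg),\dots,f_k(\vg)))$ over all $f_j,\dots,f_k$, where $f_i:B\to[m_i]$ is constant on cells of $\Pi_i$.
For $i>j$, each cell of $\Pi_i$ lies in one cell of $\Lambda_{j+1}$.
The restrictions of $f_{j+1},\dots,f_k$ to different cells of $\Lambda_{j+1}$ can therefore be chosen independently.
For $j<k$, distributivity gives
\[
Z_j(B;f_1,\dots,f_{j-1})=\sum_{f_j\in F_j(B)}\ \prod_{B'\in\Lambda_{j+1},\,B'\subseteq B}Z_{j+1}(B';f_1,\dots,f_j).
\]
By Lemma~\ref{lem:admissible} and the same reasoning, the right side of \eqref{eq:expand} equals $\prod_{B\in\Lambda_1}Z_1(B)$.
Unfolding the recursion proves \eqref{eq:expand}.

\textbf{Point (\textit{i}).}
Work with finite formal sums of real powers of $t$ with nonnegative integer coefficients.
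By Lemma~\ref{lem:admissible}, the term of $\alpha$ in \eqref{eq:expand} is $t^{\calL(\alpha)}$.

\textbf{Point (\textit{ii}).}
The log-likelihood of any extractor is
\[
-\mathsf H[\vY\mid\vX]-\bbE_{\vx}\,\mathsf{KL}\big[p^*(\vY\mid\vx)\,\|\,p_\theta(\vY\mid\vx)\big].
\]
By hypothesis the divergence term vanishes for some extractor, so an extractor attains $\calL^*$ exactly when this term vanishes.
For one inducing $\alpha$, this means $w(\vg,\alpha(\vg))=1$ for all $\vg$.
Now apply \eqref{eq:expand}.

\textbf{Point (\textit{iii}).}
A cell $B_j$ determines $B_1,\dots,B_{j-1}$, and $|F_i(B_i)|\le m_i^{d_i}$.
Each of the $O(k)$ levels of the expression tree of \eqref{eq:formula} thus has at most $n\prod_i m_i^{d_i}$ nodes.
If $\nu_j$ is a function of $\nu_{j+1}$, then laws that are mutually singular under $\nu_j$ are also mutually singular under $\nu_{j+1}$, so $\Pi_{j+1}$ refines $\Pi_j$.
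If this holds for all $j$, then $\Lambda_j=\Pi_j$ and $d_j=1$. \qed

\subsection{Proof of Theorem~\ref{thm:width}: The Width Is the Exponent}

\textbf{Point (\textit{i}).}
Put $M_j=\bigcap_{i\ge j}N_i$.
Each of $\Pi_j,\dots,\Pi_k$ refines the partition by $\vg_{M_j}$.
Conversely, two vectors that agree on $M_j$ are connected by changes of single coordinates, each invisible to some head $i\ge j$.
So $\Lambda_j$ is the partition by $\vg_{M_j}$.
Taking $J=\{j,\dots,k\}$ in the definition of width gives $d_j\le m^{|N_j|-|M_j|}\le m^\kappa$.
All integers in the evaluation are at most $n^n$, so Theorem~\ref{thm:formula}(\textit{iii}) gives the time bound.

\textbf{Point (\textit{ii}).}
We use two published results.
\begin{itemize}
\item Under ETH, 3-colorability of graphs $(V,E)$ of maximum degree four cannot be decided in time $2^{o(|V|)}$ \cite[Lemma~1]{cygan}.
\item If each element lies in at most $\Delta$ sets of a finite family, one can assign bits to the elements in polynomial time so that, in each set, the numbers of zeros and ones differ by less than $2\Delta$ (Beck and Fiala \cite{bf}).
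\end{itemize}
Let $(V,E)$ have maximum degree at most four.
We may assume that it is connected and has an edge.
Orient its edges arbitrarily.
All constants below depend only on $k$.

\textbf{Proof plan.}
We route each edge along a short path of concept vectors, with consecutive vectors indistinguishable to some head.
We spread the paths evenly, so that one output of a head can store the colors of all relevant vertices.
The knowledge then checks these colors along each path.

(1) \textit{Routes.}
Let $J$ attain the width and put $R=[k]\setminus\bigcap_{j\in J}N_j$.
Renumber the concepts so that $R=[\rho]$.
Every $j\in J$ has $|N_j\cap R|\ge\kappa$, and for every $s\in R$ there is $j(s)\in J$ with $s\notin N_{j(s)}$.
In particular $\kappa+1\le\rho\le k$.

A \textit{station} is a pair $((u,v),s)$ with $(u,v)\in E$ and $0\le s\le\rho$.
Its \textit{endpoints} are $u$ and $v$.
At this station, the \textit{owner} of coordinate $i\in R$ is $v$ if $i\le s$, and $u$ otherwise.

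Let $b$ be the least positive multiple of $2k$ with $8k(k+1)|E|\le b2^{\kappa b}$, and put $b'=b-b/(2k)$.
By minimality, $b2^{\kappa b}=O(|E|)$.
We will choose a string $x_i(u)\in\{0,1\}^b$ for each $i\in R$ and $u\in V$.
At position $(i,t)\in R\times[b]$, a station shows bit $t$ of $x_i(u)$, where $u$ is its owner of $i$.
Consider the sets of positions
\[
P_j=(N_j\cap R)\times[b]\quad(j\in J),\qquad P_0=R\times[b'].
\]
They satisfy $|P_j|\ge\kappa b$ and $|P_0|\ge(\kappa+1)b'\ge\kappa b+b/2$.

(2) \textit{Balancing.}
We choose the strings so that, for each of these sets $P$, at most $(k+1)|E|2^{-|P|}+C$ stations show any given pattern on $P$, with $C$ a constant.

Split $E$ greedily into seven matchings.
Group the stations by their matching and their index $s$, obtaining at most $7(k+1)$ groups.
Within a group, distinct stations have distinct owners of any given coordinate.

Now fix the positions one at a time.
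When treating $(i,t)$, do the following for each $P$ containing it.
Divide each group into classes according to the pattern on the positions of $P$ fixed so far, and form for each class the set of its owners of $i$.
A vertex is an endpoint of at most $4(k+1)$ stations, and there are at most $k+1$ sets $P$.
So it lies in at most $\Delta=4(k+1)^2$ of the sets formed.
Choose bit $t$ of all strings $x_i(u)$ by the Beck--Fiala theorem.
A class of size $h$ then splits into parts of size at most $h/2+\Delta$.
At the end, a group of size $h$ has classes of size at most $h2^{-|P|}+2\Delta$.
Summing over groups proves the bound with $C=14(k+1)\Delta$.

Consequently, at most $b/(8k)+C$ stations share a pattern on $P_j$ for $j\in J$, and at most $1+C$ share a pattern on $P_0$.

(3) \textit{The support.}
Say that two distinct vertices \textit{conflict} if they are endpoints of stations, possibly the same station, with equal patterns on $P_0$.
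Each vertex has $O(1)$ conflicts.
Greedily assign marks $\tau(u)$ from a set of constant size so that conflicting vertices have different marks.

An \textit{address} is a pair consisting of a $b$-bit string and a mark.
Its \textit{tag} consists of the first $b'$ bits and the mark.
The \textit{vector} of a station has, in coordinate $i\in R$, the address $(x_i(u),\tau(u))$, where $u$ is the owner of $i$.
Outside $R$ it has one fixed address.
Let $\calS$ be the set of vectors of stations.

A member of $\calS$ is determined by its $k$ tags.
Indeed, two stations with the same tags have the same pattern on $P_0$.
For each $i\in R$, their owners of $i$ are thus equal or in conflict.
These owners have the same mark, so they are equal.

(4) \textit{The knowledge.}
For $j\in J$ and $\vg\in\calS$, let $L_j(\vg)$ be the set of endpoints of all stations whose vector agrees with $\vg$ on $N_j$.
This set depends only on $\vg_{N_j}$.
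By (2), its size is at most $\lambda=\lfloor b/(4k)\rfloor+2C$.

An \textit{answer} is a pair consisting of a tag and a word in $\{1,2,3\}^\lambda$.
For head $j\in J$ at $\vg$, we read the word as a coloring of $L_j(\vg)$, listing vertices in a fixed order and ignoring surplus letters.
The domain of every concept is the disjoint union of all addresses and all answers.
Since $2^{b'}3^\lambda=O(2^b)$, we have $m=\Theta(2^b)$ and hence
\begin{equation}
\label{eq:size}
m^\kappa\log m=O(|E|)=O(|V|).
\end{equation}

The labels are the members of $\calS$ and a symbol $\bot$.
Put $\beta(\vg)=\vg$ for $\vg\in\calS$.
Also put $\beta(\vc)=\vg$ if both of the following hold:
\begin{itemize}
\item every $c_i$ is an answer whose tag is that of $g_i$;
\item for every station $((u,v),s)$ with vector $\vg$, the answers $c_j$, $j\in J$, read at $\vg$, agree on the color of $u$ and on the color of $v$, and these two colors differ.
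\end{itemize}
By (3), at most one $\vg$ qualifies for a given $\vc$.
All remaining vectors have label $\bot$.
The table has $m^k$ entries and is built in polynomial time.

(5) \textit{Correctness.}
Suppose the graph has a proper 3-coloring.
For $\vg\in\calS$, let head $j$ output the tag of $g_j$ together with a word.
For $j\in J$ the word is the coloring of $L_j(\vg)$, padded with ones, and for $j\notin J$ it consists of ones.
This output depends only on $\vg_{N_j}$, so it extends to an admissible map.
That map is an optimum and differs from the identity on $\calS$.

Conversely, let $\alpha$ be such an optimum.
For each $\vg\in\calS$, either $\alpha(\vg)=\vg$, or all coordinates of $\alpha(\vg)$ are answers.
In the second case call $\vg$ \textit{answered}.
The vectors of $((u,v),s-1)$ and $((u,v),s)$ can differ only in coordinate $s$.
So head $j(s)$ has the same output and the same set $L_{j(s)}$ at both.
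If one of them is answered, then so is the other, and both give the same colors to $u$ and $v$.

The first vector on the route of $(u,v)$ is $\vg^u$ and the last is $\vg^v$, where $\vg^u$ denotes the vector in which $u$ owns all of $R$.
The graph is connected and some vector is answered, so all of $\calS$ is answered.
Give each vertex $u$ the color it has at $\vg^u$.
These colors are preserved along each route and differ at its stations, so the coloring is proper.

By \eqref{eq:size}, a decision algorithm running in time $m^{o(m^\kappa)}$ would contradict ETH.
Finally, the number of optima equal to the identity on $\calS$ is $\prod_j m_j^{e_j}$, where $e_j$ is the number of values of $\vg_{N_j}$ absent from $\calS$.
Comparing $\opt$ with this product solves the decision problem, so the bound holds for counting too. \qed

\subsection{Proof of Theorem~\ref{thm:hard}: Hardness with Exhaustive Data}
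\label{sec:proof-hard}

\textbf{Proof plan.}
An optimum can be checked in polynomial time, so counting is in \#P.
For hardness, take heads $i,j$ with incomparable fields.
Call two heads \textit{linked} if one of them sees the concept of the other.
If $i$ and $j$ are not linked, we express an antiferromagnetic Ising partition function as a number of optima.
If they are linked, we encode 1-in-3 satisfiability.
In both cases, every concept that we do not mention has a single value.

\textbf{Case 1: the heads are not linked.}

(1) \textit{Weighted automorphisms.}
Take a vertex-colored graph $\Gamma$ with a positive integer multiplicity $\mu_u$ at each vertex $u$.
Concept $i$ ranges over a set containing $\mu_u$ copies of each vertex $u$, and concept $j$ ranges over the vertices.
For a copy of $u$ and a vertex $v$, the label states the color of $u$ and whether $u,v$ are equal, adjacent, or neither.

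Let $\alpha$ be an optimum and put $\pi=\alpha_j$.
The label ``equal'' forces $\alpha_i$ to send copies of $u$ to copies of $\pi(u)$.
Given this, all labels are preserved exactly when $\pi$ is a color-preserving automorphism.
The choice among the copies is free, so
\begin{equation}
\label{eq:aut}
\opt=\sum_{\pi\in\mathrm{Aut}(\Gamma)}\ \prod_u\mu_{\pi(u)}^{\,\mu_u}.
\end{equation}

(2) \textit{Multiplicities that favor an exchange.}
For vectors $a,a'$ of $M$ positive integers, let
\[
W(a,a')=\sum_{\pi\in\mathrm{Sym}(M)}\ \prod_{h=1}^M(a'_{\pi(h)})^{a_h}.
\]
Suppose $a$ has $r$ entries equal to $\sigma$, $a'$ has $r'$ entries equal to $\sigma'$, and all other entries are $1$.
For a uniformly random $\pi$, let $H$ count the former $r$ positions that are sent to the latter $r'$ positions.
With $r,r',\sigma,\sigma'$ fixed, we have $H\le r$, $\bbE H=rr'/M$ and $\Pr[H\ge2]=O(M^{-2})$.
Hence
\[
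\frac{W(a,a')}{M!\,\prod_h a'_h}
=\bbE\big[(\sigma')^{(\sigma-1)H}\big]
=1+\frac{rr'\big((\sigma')^{\sigma-1}-1\big)}{M}+O(M^{-2}).
\]
Take $a^0=(9,9,9,9,9,1,\dots,1)$ and $a^1=(10,1,\dots,1)$, and put
\[
P=W(a^0,a^0)\,W(a^1,a^1),\qquad Q=W(a^0,a^1)\,W(a^1,a^0).
\]
The normalizing factors cancel in $Q/P$, so $Q/P=1+\zeta/M+O(M^{-2})$, where
\[
\zeta=5(10^8-1)+5(9^9-1)-25(9^8-1)-(10^9-1)=360\,934\,436>0.
\]
Fix once and for all a constant $M$ for which $Q>P$.

(3) \textit{The graph.}
Let $(V,E)$ be a loopless multigraph.
Build $\Gamma$ from three kinds of vertices.
\begin{itemize}
\item For $v\in V$ and $z\in\bbZ_2$, there is a vertex $(v,z)$ of color $v$.
\item For $e=uv\in E$ and $z,z'\in\bbZ_2$, there is a vertex $(e,z,z')$ of color $(e,1)$, adjacent to $(u,z)$ and $(v,z')$.
\item For $e\in E$, $s\in\bbZ_2$ and $h\in[M]$, there is a vertex $[e,s,h]$ of color $(e,2)$, adjacent to both vertices $(e,z,z')$ with $z+z'=s$.
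\end{itemize}
The multiplicity of $[e,s,h]$ is $a^s_h$, and all other multiplicities are $1$.

An automorphism sends $(v,z)$ to $(v,z+x_v)$ for some $x\in\bbZ_2^V$.
This determines its action on the vertices of the second kind.
For $e=uv$, it maps the set $[e,s,\cdot]$ bijectively to $[e,s+x_u+x_v,\cdot]$.
Every choice of $x$ and of these bijections gives an automorphism.
Summing over the bijections in \eqref{eq:aut} contributes $P$ for an edge with $x_u=x_v$ and $Q$ for any other edge.
Thus
\[
\opt=\sum_{x\in\bbZ_2^V}P^{|E|-\cut(x)}Q^{\cut(x)},
\]
where $\cut(x)$ is the number of edges with $x_u\ne x_v$.
For any fixed positive integers $P\ne Q$, computing this sum is \#P-hard \cite{bulatov}.

(4) \textit{Approximation.}
Finding the maximum cut size $c^*$ of a graph $(V,E)$ is NP-hard \cite{gjs}.
We may assume that no vertex is isolated.
Replace each edge by $B=|E|^d$ parallel edges, where $d\ge2$ is a fixed integer with $2\gamma(d+1)<d$.
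The instance of (3) then has $n=O(B^2|E|^2)$, so $|V|+n^\gamma=o(B)$.
Moreover,
\[
(Q/P)^{Bc^*}\le\opt/P^{B|E|}\le2^{|V|}(Q/P)^{Bc^*}.
\]
If $A$ approximates $\opt$ within a factor $2^{n^\gamma}$, then
\[
\frac{\log(A/P^{B|E|})}{B\log(Q/P)}=c^*+o(1).
\]
Rounding recovers $c^*$ for all sufficiently large graphs.

\textbf{A clause--variable construction.}
The next construction works for any heads $i,j$ with incomparable fields.
We use it for Case~2, and again for Theorem~\ref{thm:tri}.

An instance of positive 1-in-3 satisfiability is a nonempty list of triples of Boolean variables, with repetitions allowed.
A solution makes exactly one position of each triple true.
Let $s$ be the number of solutions.
Deciding whether $s>0$ is NP-complete \cite{schaefer}, and computing $s$ is \#P-complete \cite{ch}.

Let $V$ consist of the variables that occur and a new variable $v_0$.
Extend each triple to a clause $e=(e_0,e_1,e_2,e_3)$ with $e_0=v_0$, and let $E$ be the set of clauses.
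Consider the group
\[
D=\{(t_0,t_1,t_2,t_3)\in\bbZ_4^4:t_0=t_1+t_2+t_3\},\qquad |D|=64.
\]
For $x\in\bbZ_4^V$ write $x_e=(x_{e_0},\dots,x_{e_3})$.
Call $x$ \textit{good} if $x\in\{0,1\}^V$ and $x_e\in D$ for all $e$.
For such small entries the equation defining $D$ holds over the integers.
So the good vectors are zero and the $s$ solutions extended by $x_{v_0}=1$.

The value of each concept will be a tuple of \textit{registers}, each ranging freely over its own domain.
Choose $a\in N_i\setminus N_j$ and $b\in N_j\setminus N_i$, and place the registers as follows:
\[
v\in V\text{ in concept }a,\qquad
e\in E\text{ in concept }b,\qquad
z\text{ in concept }i,\qquad
t\in D\text{ in concept }j.
\]
We allow $a=i$ and $b=j$.
The domain of $z$ is a subset of $\bbZ_4$, specified in each application.
The label contains $v$, $e$, and the residue $z-t_h$ for each position $h$ with $e_h=v$.

For an admissible map, denote the output registers by primes, and put $\delta=z'-z$ and $\eta=t'-t\in D$.
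These parts of the label are preserved if and only if
\begin{equation}
\label{eq:game}
v'=v,\qquad e'=e,\qquad \eta_h=\delta\ \text{ whenever }e_h=v.
\end{equation}
Fix all registers other than $v$ and $e$.
Since $b\notin N_i$, the shift $\delta$ does not depend on $e$, so we may write $\delta=x_v$ for a vector $x\in\bbZ_4^V$.
Since $a\notin N_j$, the shift $\eta$ does not depend on $v$.
For an optimum, \eqref{eq:game} therefore gives
\begin{equation}
\label{eq:linear}
x_e=\eta\in D\qquad\text{at every clause }e.
\end{equation}

\textbf{Case 2: the heads are linked.}
By symmetry assume $i\in N_j$.
Use the construction with $z\in\{0,1\}$.
Since $z'\in\{0,1\}$ too, we have $\delta\in\{0,(-1)^z\}$.
By \eqref{eq:linear}, an optimum thus determines a good vector $(-1)^zx$ for each pair $(z,t)$.
If $j\notin N_i$, this vector cannot depend on $t$.

Conversely, any such choice of good vectors defines exactly one optimum, through $z'=z+x_v$, $t'=t+x_e$, $v'=v$ and $e'=e$.
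This map is admissible, because head $j$ sees $e,z,t$, while head $i$ sees $v,z$, and also $t$ if $j\in N_i$.
Hence
\begin{equation}
\label{eq:linked}
\opt=(1+s)^2\ \text{ if }j\notin N_i,\qquad
\opt=(1+s)^{128}\ \text{ if }j\in N_i.
\end{equation}
This proves \#P-hardness.
For approximation, take an instance with $r$ triples and append $r$ disjoint triples of new variables.
This multiplies $s$ by $3^r$ and gives $n=O(r^2)$.
Now $\opt=1$ if the instance has no solution, and $\opt\ge9^r$ otherwise.
Since $n^\gamma=o(r)$, an approximation within $2^{n^\gamma}$ separates the two cases for large $r$. \qed

\begin{remark}
\label{rem:shared}
In Case~1, let both concepts range over the copies of vertices, keep the same labels, and require $\alpha_i=\alpha_j$.
The label ``equal'' forces all copies of a vertex to be sent to copies of a single vertex, so \eqref{eq:aut} holds again.
Both hardness results therefore apply to two heads that share one network.
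\end{remark}

\subsection{Proof of Theorem~\ref{thm:tri}: The Trichotomy for Detection}

We need one fact about closed heads.

\begin{lemma}
\label{lem:closed}
Suppose every head is closed.
For each admissible map $\phi$ that is not injective, there is an admissible bijection $\sigma\ne\mathrm{id}$ with $\phi\circ\sigma=\phi$.
\end{lemma}

\begin{proof}
Compositions of admissible maps are admissible, since $l\in N_j$ implies $N_l\subseteq N_j$.
The inverse of an admissible bijection is one of its powers, so it is admissible too.

If two heads have equal fields, any head that sees one of their concepts sees both.
We may thus merge each class of heads with equal fields into a single head.
After merging, $l\in N_j$ and $l\ne j$ imply $N_l\subsetneq N_j$.
Ordering the heads by field size gives $N_j\subseteq[j]$.

Consider the sections $g_j\mapsto\phi_j(\vg)$, with the other coordinates fixed.
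If they were all injective, we could recover $g_1,g_2,\dots$ in turn from $\phi(\vg)$.
So let $l$ be the largest index with a section that is not injective.
There are then a value $h$ of $\vg_{N_l\setminus\{l\}}$ and values $a\ne b$ with $\phi_l(h,a)=\phi_l(h,b)$.
Define the admissible maps
\begin{align*}
\psi(\vg)&=(g_1,\dots,g_l,\phi_{l+1}(\vg),\dots,\phi_k(\vg)),\\
\chi(\vg)&=(\phi_1(\vg),\dots,\phi_l(\vg),g_{l+1},\dots,g_k).
\end{align*}
Then $\phi=\chi\circ\psi$, and $\psi$ is a bijection by the choice of $l$.
Let $\tau$ exchange $a$ and $b$ in coordinate $l$ when $\vg_{N_l\setminus\{l\}}=h$, and change nothing else.
This is an admissible bijection other than the identity, and $\chi\circ\tau=\chi$.
The map $\sigma=\psi^{-1}\circ\tau\circ\psi$ has the required properties.
\end{proof}

\textbf{Point (\textit{i}).}
This is Theorem~\ref{thm:width}(\textit{i}) with $\kappa=0$.

\textbf{Point (\textit{ii}).}
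Two heads with incomparable fields are forked, hence closed, hence not linked.
With all multiplicities equal to one, \eqref{eq:aut} gives $\opt=|\mathrm{Aut}(\Gamma)|$.
So GA reduces to detection.
The converse reduction has three steps.

(1) \textit{Separating the forked heads.}
Let $U$ be the set of forked heads and put $T=[k]\setminus U$.
A field $N_t$ with $t\in T$ is comparable with every field, and it contains no $N_u$ with $u\in U$.
Hence the fields of $T$ are nested, and $N_t\subseteq N_u$ for all $t\in T$ and $u\in U$.
In particular, every forked head sees all of $T$.

We also have $N_t\subseteq T$.
Otherwise take $u\in N_t\cap U$, and incomparable fields $N_i,N_j$ with $N_i\subseteq N_u$.
Head $j$ is forked, so $u\in N_t\subseteq N_j$.
It is also closed, so $N_i\subseteq N_u\subseteq N_j$, a contradiction.

Write $\calG=\calG_T\times\calG_U$ and $\beta_h=\beta(h,\cdot)$ for $h\in\calG_T$.
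On $U$, use the fields $N_u\cap U$, for which every head is closed.
An optimum is precisely an admissible map $\alpha_T$ on $\calG_T$, together with an admissible map $\phi_h$ on $\calG_U$ for each $h$, such that
\begin{equation}
\label{eq:slices}
\beta_{\alpha_T(h)}\circ\phi_h=\beta_h\qquad\text{for all }h\in\calG_T.
\end{equation}

(2) \textit{Encoding bijections by graphs.}
Because the heads in $U$ are closed, a bijection of $\calG_U$ is admissible if and only if, for each $u\in U$, it permutes the cells of the partition by $\vg_{N_u\cap U}$.
Build a connected colored graph $\Gamma_h$ as follows.
It has a vertex for each $\vg\in\calG_U$, colored by $\beta_h(\vg)$.
For each $u\in U$, it has a vertex for each cell of the corresponding partition, adjacent to the members of the cell and given a color reserved for $u$.
One further vertex, with its own color, is adjacent to all of $\calG_U$.
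Isomorphisms $\Gamma_h\to\Gamma_{h'}$ correspond one-to-one to admissible bijections $\phi$ with $\beta_{h'}\circ\phi=\beta_h$.
We may query GA on colored graphs, since colors can be replaced by rigid gadgets \cite{kst}.

(3) \textit{The algorithm.}
First test each $\Gamma_h$ for a nontrivial automorphism.
If there is one, use it as $\phi_h$ and take all other maps in \eqref{eq:slices} to be identities.
This shows $\opt>1$.

Otherwise, every $\phi_h$ in \eqref{eq:slices} is a bijection.
For if not, Lemma~\ref{lem:closed} gives $\sigma\ne\mathrm{id}$ with $\phi_h\circ\sigma=\phi_h$.
Then $\beta_h\circ\sigma=\beta_h$, so $\sigma$ is a nontrivial automorphism of $\Gamma_h$.
Thus $\phi_h$ is an isomorphism $\Gamma_h\to\Gamma_{\alpha_T(h)}$, and it is unique because $\Gamma_h$ is rigid.
The optima therefore correspond to the admissible maps $\alpha_T$ that preserve the isomorphism type of $\Gamma_h$.

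Two connected rigid graphs are isomorphic exactly when their disjoint union has a nontrivial automorphism.
So GA queries determine the types.
With the types as labels, Theorem~\ref{thm:width}(\textit{i}) counts the maps $\alpha_T$ in polynomial time, since the fields of $T$ are nested.
If $T$ is empty, the count is one.

\textbf{Point (\textit{iii}).}
An optimum other than the identity is a certificate, so the problem is in NP.
If two linked heads have incomparable fields, \eqref{eq:linked} proves NP-hardness.
Assume from now on that linked heads have comparable fields.

Let $o$ be a forked head that is not closed, and take $l\in N_o$ with $N_l\not\subseteq N_o$.
Heads $o$ and $l$ are linked, so $N_o\subsetneq N_l$.
Choose $r\in N_l\setminus N_o$, and incomparable fields $N_i,N_j$ with $N_i\subseteq N_o$.

Use the clause--variable construction of Appendix~\ref{sec:proof-hard} for $i$ and $j$, with $z\in\bbZ_4$.
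We add registers that force $\delta\in\{0,1\}$: a bit $\omega_0$ in concept $o$, bits $\omega_1,\omega_2,\omega_3$ in concept $l$, and a bit $\xi$ in concept $r$.
A concept that plays several roles holds all the corresponding registers.
With indices in $\bbZ_4$, put
\[
(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)=(0,0,1,1),\qquad
\tilde\omega_h=\omega_h\oplus\xi\epsilon_h.
\]
Append $\xi$ and the list $(\tilde\omega_{h-z})_{h\in\bbZ_4}$ to the label.
This new part is preserved if and only if
\begin{equation}
\label{eq:filter}
\xi'=\xi,\qquad
\omega'_h=\omega_{h+\delta}\oplus\xi(\epsilon_{h+\delta}\oplus\epsilon_h)\quad\text{for all }h\in\bbZ_4.
\end{equation}

Take an optimum.
At $h=0$, \eqref{eq:filter} reads $\omega'_0=\omega_\delta\oplus\xi\epsilon_\delta$.
Neither $\omega'_0$ nor $\delta$ depends on $\xi$, because $r\notin N_o$ and $N_i\subseteq N_o$.
Hence $\epsilon_\delta=0$, that is, $\delta\in\{0,1\}$.
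Together with \eqref{eq:linear}, this shows that $x$ is good, however the registers other than $v,e$ are fixed.
If $s=0$, then $x$ is always zero, and \eqref{eq:game}, \eqref{eq:linear} and \eqref{eq:filter} show that the optimum is the identity.

If $s>0$, take a nonzero good vector $x$.
Keep $v,e,\xi$ unchanged, put $z'=z+x_v$ and $t'=t+x_e$, and define $\omega'$ by \eqref{eq:filter} with $\delta=x_v$.
This map preserves the label and is not the identity.
It remains to check that it is admissible.
Head $i$ sees $v$ and $z$, and head $j$ sees $e$ and $t$.
Head $o$ must compute $\omega'_0=\omega_{x_v}$, and it sees $v$ and all four bits of $\omega$.
Head $l$ sees these registers and also $\xi$, which suffices for $\omega'_1,\omega'_2,\omega'_3$.
Therefore $\opt>1$ if and only if $s>0$. \qed

\end{document}
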